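\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ind}{1\!\mathrm{l}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An oracle inequality for fully Bayesian Horseshoe fusion estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study signal de-noising with a Horseshoe prior on successive differences, a standard half-Cauchy prior on the global scale, and an unknown error variance. Existing theory for Horseshoe fusion fixes the global scale below $n^{-2}$, bounds the jump sizes, and gives a total squared error of order $k\log n$ for a signal with $k$ blocks. We prove that the fully Bayesian posterior has error of order at most $k\log(e\,\mathrm{AM}/\mathrm{GM})$, where AM and GM are the arithmetic and geometric means of the block lengths. The jump sizes are unrestricted. For blocks of comparable length the error is of order $k$, as if the change points were known. We show that the bound is attained, up to a constant, on every partition to which it applies. It follows from a non-asymptotic oracle inequality that does not require the signal to be piecewise constant. That inequality also gives adaptive minimax rates, with no logarithmic loss, for signals of bounded variation, and it yields improved rates for de-noising over graphs.
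\end{abstract}

\section{Introduction}

Many long data sequences, such as DNA copy number profiles, are well described by a few constant stretches. A convenient Bayesian way to use this structure is to shrink the differences of neighboring means with a continuous prior. This avoids a search over change points and leads to a simple Gibbs sampler. We ask how much accuracy such a method can achieve in the model
\begin{equation}\label{eq:model}
y_i=\theta_i+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,\sigma^2),\qquad i=1,\ldots,n,
\end{equation}
where the true values $\theta_0$ and $\sigma_0$ are both unknown. Throughout, rates refer to the loss $\|\theta-\theta_0\|^2/\sigma_0^2$.

The frequentist benchmarks are well understood. Over signals with $k$ blocks the minimax rate is $k\log(en/k)$ for $k\ge3$ and $\log\log(16n)$ for $k=2$ \citep{gao}. Penalized least squares satisfies an oracle inequality with remainder $k\log(en/k)$ \citep{birge,lebarbier}. Penalties that involve the logarithms of the block lengths were used by \citet{zhang} and \citet{verzelen} to detect and locate change points. Over signals of bounded variation the minimax rate is $n^{1/3}$ \citep{mammen,donoho}.

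Bayesian procedures that place a prior directly on partitions can reach the rate $k\log(en/k)$. For bounded signals, a result of this kind is due to \citet{pasrockova}. \citet{martin} removed the bound on the signal, using a known variance, a data-dependent prior and a tempered likelihood. \citet{belitser} obtained oracle rates for an empirical Bayes procedure with the same measure of complexity.

Less is known for continuous shrinkage priors. \citet{faulkner} put Horseshoe priors \citep{carvalho} on differences for adaptive smoothing. \citet{song} proved the rate $s_0\log n$, where $s_0$ is the number of jumps, for heavy-tailed priors with a very small fixed scale. Our starting point is \citet{banerjee}, who proposed Horseshoe fusion with a half-Cauchy prior on the global scale $\tau$. The main result there (Theorem~4) is again the rate $s_0\log n$. It assumes that $s_0=o(n/\log n)$, that the jumps are at most polynomial in $n$, and that $\tau$ is polynomially small with $\tau<n^{-2-b}$ for some $b>0$. Its proof treats $\tau$ as fixed, so it does not cover the hyperprior used in the computations. Hyperpriors on $\tau$ have been analyzed for sparse normal means \citep{pas}, where the posterior factorizes over coordinates given $\tau$. There is no such factorization in the fusion problem.

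In this paper we analyze the fully Bayesian procedure of \citet{banerjee} without modification. For a signal with blocks of lengths $n_1,\ldots,n_k$ and arbitrary jumps, we obtain the rate
\[
k+\sum_{j=1}^k\log\frac{n}{kn_j},
\]
whenever this is at most a small multiple of $n$. The rate never exceeds $k\log(en/k)$, and it is of order $k$ when the blocks have comparable lengths. It therefore improves both on the rate for shrinkage priors and on the rates quoted above for priors on partitions. We prove a matching lower bound for the procedure on each partition. The upper bound takes the form of an oracle inequality, and this gives the rate $n^{1/3}$ under bounded variation. We know of no earlier result of any of these kinds for Horseshoe fusion.

Section~\ref{sec:prior} describes the prior and Section~\ref{sec:post} gives a representation of the posterior. The main results are in Section~\ref{sec:theory}. Section~\ref{sec:graph} extends them to graphs, and Section~\ref{sec:disc} discusses what remains open. Supporting lemmas and all proofs are in the Appendix.

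We write $\|\cdot\|$ for the Euclidean norm, $\Ind$ for an indicator, and $\log_+=\max(\log,0)$. An interval $I$ is a set of consecutive integers, $|I|$ is its length, and $I^\circ=I\setminus\{\min I\}$. A partition always means a partition of $\{1,\ldots,n\}$ into intervals, called blocks. A partition $\cP$ has $\#\cP$ blocks, and $\Theta(\cP)$ is the space of vectors that are constant on each of them. Expectation under $(\theta_0,\sigma_0)$ is $E_0$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend at most on the hyperparameter $a_\sigma$ below.

\section{Bayesian modeling and prior specification}\label{sec:prior}

Put $\eta_1=\theta_1$ and $\eta_i=\theta_i-\theta_{i-1}$ for $i\ge2$. The Horseshoe fusion prior $\Pi$ of \citet{banerjee} is
\begin{equation}\label{eq:prior}
\begin{gathered}
\theta_1\mid\sigma\sim N(0,\lambda_1^2\sigma^2),\qquad
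\eta_i\mid\lambda_i,\tau,\sigma\stackrel{ind}{\sim}N(0,\lambda_i^2\tau^2\sigma^2),\quad 2\le i\le n,\\
\lambda_2,\ldots,\lambda_n,\tau\stackrel{iid}{\sim}C^+(0,1),\qquad \sigma^2\sim IG(a_\sigma,b_\sigma).
\end{gathered}
\end{equation}
Here $C^+(0,1)$ is the standard half-Cauchy law and $IG$ is the inverse gamma law. The numbers $\lambda_1,a_\sigma,b_\sigma>0$ are chosen by the user. The prior on $\tau$ is neither truncated nor rescaled with $n$.

We measure the complexity of a partition $\cP$ with block lengths $n_1,\ldots,n_k$ by
\begin{equation}\label{eq:H}
H(\cP)=\sum_{j=1}^k\log\frac{en}{kn_j}=k\log\left\{e\,\frac{n/k}{(n_1\cdots n_k)^{1/k}}\right\}.
\end{equation}
By the inequality of arithmetic and geometric means, $k\le H(\cP)\le k\log(en/k)$. The oracle rate of an arbitrary signal $\theta_0\in\R^n$ is
\begin{equation}\label{eq:R}
R(\theta_0)=\min_{\cP}\ \min_{\theta^*\in\Theta(\cP)}
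\left\{\frac{\|\theta_0-\theta^*\|^2}{\sigma_0^2}+H(\cP)+\frac{(\theta_1^*)^2}{\lambda_1^2\sigma_0^2}\right\}.
\end{equation}
The last term comes from the normal prior on $\theta_1$. Our constants do not depend on $\lambda_1$, so this term can be made negligible by taking $\lambda_1$ large.

\section{Posterior representation}\label{sec:post}

Let $v_1=\lambda_1^2$ and $v_i=\tau^2\lambda_i^2$ for $i\ge2$. Given $(v,\sigma)$, the prior of $\theta$ is $N(0,\sigma^2K_v)$, where $(K_v)_{ij}=\sum_{l\le i\wedge j}v_l$. Define
\[
\|\theta\|_v^2=\sum_{i=1}^n\frac{\eta_i^2}{v_i},\qquad
\Delta(v)=\det(\mathrm{Id}+K_v),\qquad S_v=K_v(\mathrm{Id}+K_v)^{-1},
\]
\[
Q_v(y)=y^T(\mathrm{Id}+K_v)^{-1}y=\min_{\theta}\{\|y-\theta\|^2+\|\theta\|_v^2\}.
\]
The minimum is attained at $\hat\theta=S_vy$. With $N=n+2a_\sigma$ and $T_v=2b_\sigma+Q_v(y)$, conjugacy gives
\begin{equation}\label{eq:post}
\begin{gathered}
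\Pi(dv\mid y)\propto\Delta(v)^{-1/2}\,T_v^{-N/2}\,\Pi(dv),\\
T_v/\sigma^2\mid v,y\sim\chi^2_N,\qquad
\theta\mid\sigma,v,y\sim N(\hat\theta,\sigma^2S_v).
\end{gathered}
\end{equation}
The posterior mean $\bar\theta=\int\theta\,d\Pi(\theta\mid y)$ is thus a weighted average of the linear smoothers $S_vy$.

\section{Theoretical results}\label{sec:theory}

We first state the oracle inequality, then show that its dependence on the partition is exact, and finally derive minimax rates. Two assumptions are needed. In the first, $c_*>0$ is a small constant that depends only on $a_\sigma$ and is fixed in the proof.

\begin{assumption}\label{ass:signal}
The signal satisfies $R(\theta_0)\le c_*n$.
\end{assumption}

\begin{assumption}\label{ass:var}
The error variance satisfies $e^{-\sqrt n}\le b_\sigma/\sigma_0^2\le\sqrt n$.
\end{assumption}

Assumption~\ref{ass:signal} allows the number of jumps to be a small fixed fraction of $n$, and puts no upper or lower bound on their sizes. Assumption~\ref{ass:var} holds for all large $n$ when $b_\sigma$ and $\sigma_0$ are fixed.

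\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} with the prior \eqref{eq:prior}, under Assumptions~\ref{ass:signal} and~\ref{ass:var}. There is a constant $M$, depending only on $a_\sigma$, such that for all $0\le x\le c_*n$,
\begin{equation}\label{eq:tail}
E_0\,\Pi\left(\frac{\|\theta-\theta_0\|^2}{\sigma_0^2}+n\Big(\frac{\sigma_0^2}{\sigma^2}-1\Big)^2>M\{R(\theta_0)+x\}\ \Big|\ y\right)\le Me^{-x}.
\end{equation}
Moreover,
\begin{equation}\label{eq:risk}
E_0\|\bar\theta-\theta_0\|^2\le E_0\int\|\theta-\theta_0\|^2\,d\Pi(\theta\mid y)\le M\sigma_0^2R(\theta_0).
\end{equation}
\end{theorem}

To compare this with \citet{banerjee}, let $\theta_0\in\Theta(\cP)$ have $s_0=\#\cP-1\ge1$ jumps. If $\theta_{0,1}^2/(\lambda_1^2\sigma_0^2)=O(\log n)$ and $s_0=o(n/\log n)$, then $x=s_0\log n$ gives the conclusion of that paper's Theorem~4, now for the half-Cauchy hyperprior and for unbounded jumps. If $|\theta_{0,1}|\le\lambda_1\sigma_0$, then $R(\theta_0)\le2H(\cP)$. The rate for $\|\theta-\theta_0\|/\sqrt n$ then improves from $\sigma_0\sqrt{s_0\log n/n}$ to $\sigma_0\sqrt{H(\cP)/n}$. For blocks of comparable length this is $\sigma_0\sqrt{s_0/n}$ up to a constant. In particular, a fixed step function sampled on a regular grid is estimated at the parametric rate.

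The next theorem shows that $H(\cP)$ is the right measure of complexity for this procedure.

\begin{theorem}\label{thm:sharp}
Let $\lambda_1\ge1$ and let Assumption~\ref{ass:var} hold. For every partition $\cP$ with $H(\cP)\le c_*n/2$,
\[
c\,\sigma_0^2H(\cP)\le\sup\Big\{E_0\|\bar\theta-\theta_0\|^2:\ \theta_0\in\Theta(\cP),\ \theta_{0,1}^2\le\sigma_0^2H(\cP)\Big\}\le C\,\sigma_0^2H(\cP).
\]
The same holds with $E_0\int\|\theta-\theta_0\|^2\,d\Pi(\theta\mid y)$ in place of $E_0\|\bar\theta-\theta_0\|^2$.
\end{theorem}

We now turn to classes of signals. For $p>0$ let
\[
V_p(\theta)=\max_{\cQ}\Big\{\sum_{I\in\cQ}\big(\max_{i\in I}\theta_i-\min_{i\in I}\theta_i\big)^p\Big\}^{1/p},
\]
where the maximum is over all partitions. Then $V_1(\theta)$ is at most the total variation $\sum_{i\ge2}|\eta_i|$. Also, the H\"older condition $|\theta_i-\theta_j|\le V(|i-j|/n)^\alpha$, $0<\alpha\le1$, implies $V_{1/\alpha}(\theta)\le V$.

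\begin{corollary}\label{cor:minimax}
Let $\lambda_1\ge1$ and let Assumption~\ref{ass:var} hold. Among the signals with $|\theta_{0,1}|\le\lambda_1\sigma_0$, consider either of the following classes, with the stated rate $\psi$.
\begin{enumerate}
\item[(i)] Signals with at most $k$ blocks, each of length at least $m$, where $km\le n$. Here $\psi=k\log\{en/(km)\}$.
\item[(ii)] Signals with $V_p(\theta_0)\le V$. Here $\psi=1+(nV^2/\sigma_0^2)^{p/(p+2)}$.
\end{enumerate}
If $\psi\le cn$, then \eqref{eq:tail} and \eqref{eq:risk} hold uniformly over the class, with $C\psi$ in place of $R(\theta_0)$. In case (i) with $k\ge3$, and in case (ii), every estimator has maximal risk at least $c\sigma_0^2\psi$. In case (ii) the constants also depend on $p$.
\end{corollary}

Thus one prior, which involves none of $k,m,p,V$, is rate optimal over all these classes. Taking $p=1$ gives the rate $n^{1/3}$ for bounded variation, and $p=1/\alpha$ gives $n^{1/(2\alpha+1)}$ for H\"older signals.

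The proof of Theorem~\ref{thm:main} explains why a diffuse hyperprior is enough. At global scale $\tau$ the prior resolves about $n\tau^{2/3}$ blocks, and the determinant in \eqref{eq:post} charges a constant for each of them on the logarithmic scale. A signal with $k$ blocks therefore calls for comparison with $\tau=(k/n)^{3/2}$, which is well above $n^{-2}$. We compute the prior cost of each jump from above and from below. The two bounds depend on the jump size in the same way, so the size cancels from the posterior.

\section{Signal de-noising over arbitrary graphs}\label{sec:graph}

Suppose that the coordinates are indexed by the vertices of a connected graph with edge set $E$. Following \citet{padilla}, \citet{banerjee} lists the vertices in depth-first search order from a root $r$ and applies the prior \eqref{eq:prior} in that order. The rate obtained there is $s_0\log n$, again for small fixed $\tau$ and bounded jumps. Let
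\[
s_0=\#\{(i,j)\in E:\theta_{0,i}\ne\theta_{0,j}\},\qquad V=\sum_{(i,j)\in E}|\theta_{0,i}-\theta_{0,j}|,\qquad k=\min(2s_0+1,n).
\]

\begin{corollary}\label{cor:graph}
Let Assumption~\ref{ass:var} hold, let $|\theta_{0,r}|\le\lambda_1\sigma_0$, and put
\[
\psi=\min\big\{k\log(en/k),\ 1+(nV^2/\sigma_0^2)^{1/3}\big\}.
\]
If $\psi\le cn$, then for any depth-first order chosen independently of $y$, \eqref{eq:tail} and \eqref{eq:risk} hold with $C\psi$ in place of $R(\theta_0)$.
\end{corollary}

The posterior probability in \eqref{eq:tail} and the integral in \eqref{eq:risk} are linear in the posterior. The corollary therefore also covers the pooling of posterior samples from several such roots.

\section{Discussion}\label{sec:disc}

We have determined, up to constants, the worst-case risk of fully Bayesian Horseshoe fusion on every partition of complexity at most a small multiple of $n$. The constants are not optimized, and the results say nothing beyond that range.

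Theorem~\ref{thm:sharp} also identifies a weakness of the method. With two blocks of lengths $1$ and $n-1$ its risk can be of order $\log n$, so it does not attain the rate $\log\log(16n)$ over all signals with one jump. We have not studied block selection or the coverage of credible sets under the hyperprior. These questions, and the extension to differences of higher order, remain for future work.

\section*{Appendix}
\subsection*{Additional lemmas and proofs of results}

Dividing $y,\theta,\sigma$ by $\sigma_0$ leaves $v$ unchanged and replaces $b_\sigma$ by $b=b_\sigma/\sigma_0^2$. So we take $\sigma_0=1$, and write $a=a_\sigma$ and $z=y-\theta_0$.

For $u>0$ let $h_u(m)=1+\log_+(u/m)$. Every partition $\cQ$ with $r$ blocks satisfies
\begin{equation}\label{eq:hu}
H(\cQ)\le\frac nu+\sum_{I\in\cQ}h_u(|I|)\quad(u>0),\qquad
\sum_{I\in\cQ}h_u(|I|)\le2H(\cQ)\quad(u\le n/r).
\end{equation}
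The first bound follows from $r\log\{n/(ru)\}\le n/u$. For the second, use monotonicity in $u$ and the bound $h_u(m)\le1+\log(u/m)+m/u$ at $u=n/r$.

Call an interval $I$ \emph{$v$-flat} if $|I|\sum_{i\in I^\circ}v_i\le1$, and a partition $v$-flat if all its blocks are. Singletons and subintervals of flat intervals are flat. Define
\[
J(v)=\min\{H(\cQ):\cQ\text{ is $v$-flat}\},\qquad
J_\cS(v)=\min\{H(\cQ):\cQ\text{ is $v$-flat and refines }\cS\}.
\]
Then $J(v)\le J_\cS(v)\le n$. Also, $J_\cS(v)$ does not depend on $v_i$ when $i$ is the first index of a block of $\cS$. We allow $v_i=0$, in which case $\|\theta\|_v<\infty$ requires $\eta_i=0$ and the term $0/0$ is read as $0$.

Fix a partition $\cP=\{B_1,\ldots,B_k\}$ and a vector $\theta^*\in\Theta(\cP)$. Write $H=H(\cP)$, $n_j=|B_j|$, $c_j=\min B_j$ and $\ell=n/k$. With $n_0=n$, put
\[
m_j=\lceil\min(n_{j-1},n_j,\ell)/8\rceil,\qquad 1\le j\le k.
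\]
For $j\ge2$ put $d_j=\theta^*_{c_j}-\theta^*_{c_j-1}$ and $D_j=(d_j^2+1/m_j)^{1/2}$. Finally, let
\[
\tau_*=\ell^{-3/2},\qquad W=\tau_*\prod_{j=2}^k\ell^{-1/2}\tau_*\,(D_j^{-2}+D_j^{-4}).
\]
We have $m_j\le\ell$, and \eqref{eq:hu} gives
\begin{equation}\label{eq:mj}
\prod_{j=1}^k(\ell/m_j)\le e^{CH}.
\end{equation}
A \emph{shift} of $\cP$ is a partition $\cS$ whose blocks start at $1,i_2,\ldots,i_k$, where $|i_j-c_j|<m_j$. Its $j$th block has length at least $n_j/2$, so $H(\cS)\le2H$.

The first lemma collects the deterministic facts we need. For $\zeta\in\R^n$ let
\[
M_\zeta(I)=\frac1{|I|}\max_{I'\subset I}\Big(\sum_{i\in I'}\zeta_i\Big)^2,
\]
where the maximum is over subintervals.

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[(i)] For any disjoint intervals $I_1,\ldots,I_r$ in $\{1,\ldots,n\}$,
\[
\prod_{q=1}^r\Big\{1+\sum_{i\in I_q}v_i(\max I_q-i+1)\Big\}\le\Delta(v)\le e^{k}\prod_{i=1}^n(1+\ell v_i).
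\]
\item[(ii)] For all $\sigma>0$, we have $\sigma^2\tr S_v\le(1+\sigma^2)J(\sigma^2v)$.
\item[(iii)] Let $I$ be $v$-flat and let $I'\subset I$ satisfy $|I'|\ge|I|/2$. For $f\in\R^n$ put $A=\sum_{i\in I'}f_i^2+\sum_{i\in I^\circ}(f_i-f_{i-1})^2/v_i$. If $A<\infty$, then
\[
\sum_{i\in I}f_i^2\le3A,\qquad \Big|\sum_{i\in I}\zeta_if_i\Big|\le\{3AM_\zeta(I)\}^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X$ be the lower triangular matrix of ones. Then $K_v=X\,\mathrm{diag}(v)X^T$, and so $\Delta(v)=\det\{\mathrm{Id}+\mathrm{diag}(v)X^TX\}$. The matrix $X^TX$ has entries $\min(n+1-i,n+1-j)$. It is a Brownian covariance matrix, so its principal minors are products of gaps. Hence
\[
\Delta(v)=\sum_{p\ge0}\ \sum_{i_1<\cdots<i_p}\ \prod_{q=1}^pv_{i_q}(i_{q+1}-i_q),\qquad i_{p+1}=n+1.
\]
For the lower bound, keep only the index sets with at most one point in each given interval and no other points. For the upper bound, use $g\le\ell e^{g/\ell}$ for each gap $g$. The gaps sum to at most $n$.

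(ii) Let $w=\sigma^2v$, let $\cQ$ attain $J(w)$, and let $P$ be the orthogonal projection onto $\Theta(\cQ)$. We have $S_v\preceq\mathrm{Id}$ and $\sigma^2S_v\preceq K_w$. Thus, with $f\sim N(0,K_w)$,
\[
\sigma^2\tr S_v\le\sigma^2\#\cQ+E\|f-Pf\|^2\le\sigma^2\#\cQ+\sum_{I\in\cQ}\sum_{i\in I}E(f_i-f_{\min I})^2\le(\sigma^2+1)\#\cQ.
\]

(iii) Let $i_0$ minimize $|f_i|$ over $I'$. By flatness and the Cauchy--Schwarz inequality,
\[
|f_{i_0}|+\sum_{i\in I^\circ}|f_i-f_{i-1}|\le(3A/|I|)^{1/2}.
\]
On $I$, the vector $f$ is a combination of indicators of subintervals with coefficients $f_{i_0}$ and $\pm(f_i-f_{i-1})$, $i\in I^\circ$. Both claims follow.
\end{proof}

The next lemma controls the noise uniformly in $v$. It uses two familiar ideas: the scale-dependent calibration of scan statistics \citep{dumbgen}, and the random walk with negative drift that governs the location of a change point \citep[see][]{verzelen}.

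\begin{lemma}\label{lem:noise}
Let $x\ge0$. With probability at least $1-2e^{-x}$, for all $v\in[0,\infty)^n$ and all $\theta$,
\[
2|\langle z,\theta-\theta^*\rangle|\le\tfrac18\big(\|\theta-\theta^*\|^2+\|\theta\|_v^2\big)+C\{J(v)+H+x\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a scan bound.} We show that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:scan}
\sum_{I\in\cQ}M_z(I)\le C\{H(\cQ)+x\}\quad\text{for all partitions }\cQ.
\end{equation}
Extend $z$ beyond $n$ by independent standard normals. The maximal inequality for Gaussian partial sums gives $P\{M_z(I)>t\}\le2e^{-t/8}$ for any fixed interval.

Consider the intervals $U_{q,p}=\{(p-1)2^q+1,\ldots,(p+1)2^q\}$, for $1\le2^q<2n$ and $1\le p\le\lceil n2^{-q}\rceil$. Assign a block $I$ with $2^{q-1}<|I|\le2^q$ to the $U_{q,p}$ whose first half contains $\min I$. Then $M_z(I)\le4M_z(U_{q,p})$, and each $U_{q,p}$ receives at most two blocks of a given partition. Fix $r$, let $u=n/r$, and put
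\[
\Xi_r=\sum_{q,p}\{M_z(U_{q,p})-16\log_+(u2^{-q})\}_+ .
\]
The tail bound gives $E\Xi_r\le32\sum_qn2^{-q}\min(1,4^q/u^2)\le Cr$. By \eqref{eq:hu}, every $\cQ$ with $r$ blocks satisfies $\sum_IM_z(I)\le128H(\cQ)+8\Xi_r$. Therefore
\[
F_r(z)=\max_{\#\cQ=r}\Big[\Big\{\sum_{I\in\cQ}M_z(I)\Big\}^{1/2}-\{128H(\cQ)\}^{1/2}\Big]
\]
has mean at most $C\sqrt r$. The first term in the brackets is a seminorm bounded by $\|z\|$, so $F_r$ is $1$-Lipschitz. By Gaussian concentration, $F_r\le C\sqrt r+\sqrt{2(r+x)}$ except with probability $e^{-r-x}$. Summing over $r\ge1$ and using $\#\cQ\le H(\cQ)$ proves \eqref{eq:scan}.

\emph{Step 2: the noise near a jump.} Let $\varepsilon=1/144$. For $j\ge2$ put
\[
Y_j=\max_{I''}\Big\{\varepsilon\Big|d_j\sum_{i\in I''}z_i\Big|-\varepsilon^2d_j^2|I''|\Big\},
\]
where $I''$ is empty, a final segment of $B_{j-1}$, or an initial segment of $B_j$. The maximal inequality for exponential martingales gives $P(Y_j>t)\le4e^{-2t}$, so $Ee^{Y_j}\le5$. The $Y_j$ with even $j$ are independent, and so are those with odd $j$. By the Cauchy--Schwarz and Markov inequalities, $\sum_jY_j\le k\log5+2x$ with probability at least $1-e^{-x}$.

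\emph{Step 3: a partition with at most one jump per block.} Let $\cQ$ attain $J(v)$. If a block $I\in\cQ$ meets three or more blocks of $\cP$, call all but the first and last of these inner. Cut $I$ after the $\lceil|B|/2\rceil$th point of each inner block $B$. Each block of the resulting $v$-flat partition $\cQ'$ meets at most two blocks of $\cP$. Each new block can be charged to an inner block $B$ so that its length is at least $|B|/2$, with no $B$ charged more than twice. Applying \eqref{eq:hu} with $u=\min(n/\#\cQ,\ell)$ gives $H(\cQ')\le C\{J(v)+H\}$.

\emph{Step 4: conclusion.} We may assume $\|\theta\|_v<\infty$. Write $I\in\cQ'$ as a disjoint union $I'\cup I''$, where $I'$ is its longest intersection with a block of $\cP$. Let $f$ be $\theta$ minus the value of $\theta^*$ on $I'$, and put
\[
A_I=\sum_{i\in I}(\theta_i-\theta_i^*)^2+\sum_{i\in I^\circ}\eta_i^2/v_i.
\]
If $I''$ is nonempty, then $\theta-\theta^*=f\pm d_j\Ind_{I''}$ on $I$, for the unique $j$ with $c_j\in I^\circ$. Lemma~\ref{lem:det}(iii) gives $d_j^2|I''|\le2A_I+6A_I$, and then
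\[
\Big|\sum_{i\in I}z_i(\theta_i-\theta^*_i)\Big|\le\{3A_IM_z(I)\}^{1/2}+8\varepsilon A_I+\frac{Y_j}{\varepsilon}\le9\varepsilon A_I+\frac{M_z(I)+Y_j}{\varepsilon}.
\]
If $I''$ is empty, the same bound holds without $Y_j$. Each $j$ occurs for at most one $I$. Summing over $\cQ'$ and using Steps 1--3 finishes the proof.
\end{proof}

We next turn to the prior. Let $E_\tau$ and $P_\tau$ refer to the law under which $v_i=\tau^2\lambda_i^2$ for $i\ge2$, with $\tau$ and $v_1$ fixed. A standard half-Cauchy variable $\lambda$ satisfies $P(\lambda>t)\le1/t$, and hence $E\min(1,s^2\lambda^2)\le2s$. For any set $U\subset\{2,\ldots,n\}$ and any $t>0$, it follows that
\begin{equation}\label{eq:cauchy}
P_\tau\Big(\sum_{i\in U}v_i\ge t\Big)\le\sum_{i\in U}E_\tau\min(1,v_i/t)\le2|U|\tau t^{-1/2}.
\end{equation}
Also $Ee^{-s^2\lambda^2}\le E(1+s^2\lambda^2)^{-1}=(1+s)^{-1}$. So, when $|U|=g$,
\begin{equation}\label{eq:small}
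E_\tau\Big(1+g\sum_{i\in U}v_i\Big)^{-1}\le\int_0^\infty e^{-t}(1+\tau\sqrt{gt})^{-g}\,dt\le\int_0^\infty\frac{e^{-t}\,dt}{\tau g^{3/2}\sqrt t}\le\frac{2}{\tau g^{3/2}}.
\end{equation}

\begin{lemma}\label{lem:greedy}
For every partition $\cS$ and every $\tau>0$,
\[
E_\tau\exp\{J_\cS(v)/5\}\le\exp\big[C\{H(\cS)+n(\tau\wedge1)^{2/3}\}\big].
\]
\end{lemma}

\begin{proof}
Let $u=\min\{n/\#\cS,(120\tau)^{-2/3}\}$. If $u<1$, then $\tau>1/120$ and the claim follows from $J_\cS\le n$. Otherwise, split each block of $\cS$ that is longer than $u$ into nearly equal pieces with lengths in $[u/6,u]$. By \eqref{eq:hu}, the resulting partition $\cS'$ satisfies
\begin{equation}\label{eq:Sprime}
\frac nu+\sum_{B\in\cS'}h_u(|B|)\le C\{H(\cS)+n\tau^{2/3}\}.
\end{equation}

Fix $B\in\cS'$. Divide it from left to right into flat intervals, each as long as possible. Suppose that there are $p+1$ of them. The first $p$ lengths are the first $p$ terms of an i.i.d.\ sequence $L_1,L_2,\ldots$, obtained by continuing the procedure beyond $B$ with independent copies of the $v_i$. Each of these $p$ lengths is at most $u$. By \eqref{eq:cauchy}, $P(L_1\le t)\le3\tau t^{3/2}$ for all $t>0$. Consequently
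\[
E\big[e^{h_u(L_1)}\Ind\{L_1\le u\}\big]\le e\sum_{q\ge0}2^{q+1}P(L_1\le u2^{-q})\le60\tau u^{3/2}\le\tfrac12 .
\]
Summing over the possible values of $p$ gives $E\exp\{\sum_{q\le p}h_u(L_q)\}\le2$.

The last interval may be very short, so we adjust it. Let $L'$ be the length of the longest flat final segment of $B$. It has the law of $L_1\wedge|B|$, so $Ee^{h_u(L')}\le2e^{h_u(|B|)}$. If $p\ge1$ and the last interval is shorter than $\lceil(L_p\wedge L')/2\rceil$, extend it to the left to that length. It remains flat, and the preceding interval keeps at least half its length. We obtain a division $\cQ_B$ of $B$ into flat intervals with
\[
\sum_{I\in\cQ_B}h_u(|I|)\le4\sum_{q\le p}h_u(L_q)+h_u(L').
\]
By H\"older's inequality,
\[
E_\tau\exp\Big\{\frac15\sum_{I\in\cQ_B}h_u(|I|)\Big\}\le2e^{h_u(|B|)/5}\le e^{h_u(|B|)}.
\]
The $\cQ_B$ are independent, and together they form a flat refinement of $\cS$. The claim now follows from \eqref{eq:hu} and \eqref{eq:Sprime}.
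\end{proof}

The next two lemmas are the core of the argument. The jump sizes enter the upper and lower bounds only through the common factor $W$. Working with such a ratio of prior masses is in the spirit of Theorem~2.4 of \citet{ghosal}.

\begin{lemma}\label{lem:upper}
Let $k\le n/640$. There is an absolute constant $\gamma_0>0$ such that, for all $v_1>0$ and $s,\delta\in(0,1]$,
\[
\int_0^\infty E_\tau\Big[\Delta(v)^{-1/2}\exp\Big\{-\frac{s^2}2Q_v(\theta^*)+\gamma_0\delta^{1/3}J(v/\delta)\Big\}\Big]d\tau\le e^{CH}s^{-4k}(1+\ell v_1)^{-1/2}\,W.
\]
\end{lemma}

\begin{proof}
Fix $\tau$. Write $\kappa=n(\tau\wedge1)^{2/3}$, $\bar\tau=\tau\vee\tau_*$ and $\gamma=\gamma_0\delta^{1/3}$, where $\gamma_0\le1/10$ is chosen below. For $j\ge2$ define
\[
U_j(m)=\{i:|i-c_j|<m\},\qquad Z_j=\min_{1\le m\le m_j}\Big\{\frac2m+\sum_{i\in U_j(m)}v_i\Big\}.
\]

\emph{Step 1: the quadratic form.} Take any $\theta$ and $m\le m_j$. Compare the averages of $\theta$ over the last $m$ points of $B_{j-1}$ and the first $m$ points of $B_j$. They differ by at most $\sum_{i\in U_j(m)}|\eta_i|$. The Cauchy--Schwarz inequality then gives
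\[
d_j^2\le\Big(\frac2m+\sum_{i\in U_j(m)}v_i\Big)\sum_{i\in B_{j-1}\cup B_j}\Big\{(\theta_i-\theta_i^*)^2+\frac{\eta_i^2}{v_i}\Big\}.
\]
Hence $Q_v(\theta^*)\ge\frac12\sum_{j\ge2}d_j^2/Z_j$. Since $Z_j\ge2/m_j$, we have $D_j^2\le d_j^2+Z_j/2$, and so
\begin{equation}\label{eq:layer}
Z_j^{-1/2}e^{-s^2d_j^2/(4Z_j)}\le\frac{C}{sD_j}e^{-s^2D_j^2/(8Z_j)}=\frac{C}{sD_j}\int_0^\infty\Ind\Big\{Z_j\ge\frac{s^2D_j^2}{8t}\Big\}e^{-t}\,dt.
\end{equation}

\emph{Step 2: the determinant.} Let $I_1=\{1,\ldots,m_1\}$, and let $I_j=\{c_j-m_j+1,\ldots,c_j+2m_j-2\}$ for $j\ge2$. These intervals use fewer than $1+3n_j/8$ points of $B_j$, counted with multiplicity, all at its two ends. They are therefore disjoint, and they leave at least $5n/8-k\ge n/2$ points, which form at most $k$ intervals.

Put $g=\lceil4\tau^{-2/3}\rceil\le5(\tau\wedge1)^{-2/3}$. In the remaining points place as many disjoint intervals of length $2g-1$ as possible. Their number is at least $n/(4g)-k\ge\kappa/20-k$. Let $F$ be the product over these intervals of $(1+g\sum v_i)^{-1/2}$, where each sum runs over the first $g$ points of the interval. Lemma~\ref{lem:det}(i) gives
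\[
\Delta(v)\ge(1+m_1v_1)F^{-2}\prod_{j\ge2}(m_jZ_j/2).
\]
With \eqref{eq:mj}, this yields
\begin{equation}\label{eq:detbound}
\Delta(v)^{-1/2}\le e^{CH}(1+\ell v_1)^{-1/2}\,F\prod_{j\ge2}(\ell Z_j)^{-1/2}.
\end{equation}
Since $\tau g^{3/2}\ge\max(8,\tau)$, the right side of \eqref{eq:small} is at most $(2+\tau)^{-1/2}$. By independence,
\begin{equation}\label{eq:F}
(E_\tau F^2)^{1/2}\le(2+\tau)^{k-\kappa/80}.
\end{equation}

\emph{Step 3: the cost of the jumps.} Let $x_2,\ldots,x_k>0$ and $p_j=\bar\tau(x_j^{-1/2}+x_j^{-3/2})$. We claim that
\begin{equation}\label{eq:claim}
E_\tau\Big[Fe^{\gamma J(v/\delta)}\prod_{j\ge2}\Ind\{Z_j\ge x_j\}\Big]\le e^{CH}(2+\tau)^{k-\kappa/160}\prod_{j\ge2}p_j.
\end{equation}
Let $r_j=\lceil4/x_j\rceil$. Suppose first that $r_j\le m_j$, and put $U_j=U_j(r_j)$. Then $Z_j\ge x_j$ implies $\sum_{i\in U_j}v_i\ge x_j/2$. So either $v_i\ge x_j/6$ for some $i\in U_j$, or the event
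\[
\Omega_j=\Big\{\max_{i\in U_j}v_i<x_j/6,\ \sum_{i\in U_j}v_i\ge x_j/2\Big\}
\]
occurs. On $\Omega_j$, the first partial sum to reach $x_j/6$ is below $x_j/3$, so the later terms also sum to at least $x_j/6$. The strong Markov property and \eqref{eq:cauchy} give $P_\tau(\Omega_j)\le(Cp_j)^2$.

If $r_j>m_j$, let $U_j$ be empty and let $\Omega_j$ be the sure event. In this case $x_j<4/m_j$, so $p_j\ge\{m_j/(4\ell)\}^{3/2}$. In both cases,
\begin{equation}\label{eq:split}
\begin{gathered}
\Ind\{Z_j\ge x_j\}\le\sum_{i\in U_j}\Ind\{v_i\ge x_j/6\}+\Ind_{\Omega_j},\\
\sum_{i\in U_j}P_\tau(v_i\ge x_j/6)+P_\tau(\Omega_j)^{1/2}\le C(\ell/m_j)^{3/2}p_j.
\end{gathered}
\end{equation}

Insert the first line of \eqref{eq:split} into \eqref{eq:claim} and expand the product. Each term selects an index $i_j\in U_j$ for the $j$ in some set $\mathcal A$, and the event $\Omega_j$ for the other $j$. Let $\cS$ be the shift of $\cP$ that replaces $c_j$ by $i_j$ for $j\in\mathcal A$, and bound $J$ by $J_\cS$. The variables $v_{i_j}$, $j\in\mathcal A$, are then independent of all the other factors. Moreover, $F$ and the events $\Omega_j$ depend on disjoint sets of coordinates. By the Cauchy--Schwarz inequality, the term is at most
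\[
\prod_{j\in\mathcal A}P_\tau(v_{i_j}\ge x_j/6)\prod_{j\notin\mathcal A}P_\tau(\Omega_j)^{1/2}\ (E_\tau F^2)^{1/2}\ \big\{E_\tau e^{2\gamma J_\cS(v/\delta)}\big\}^{1/2}.
\]
Apply Lemma~\ref{lem:greedy} at scale $\tau\delta^{-1/2}$, together with Jensen's inequality. The last factor is at most
\[
\exp\{C\gamma(H+\delta^{-1/3}\kappa)\}\le\exp(CH+C\gamma_0\kappa).
\]
Fix $\gamma_0$ so small that $e^{C\gamma_0}\le2^{1/160}$. Summing the terms and using \eqref{eq:split}, \eqref{eq:F} and \eqref{eq:mj} proves \eqref{eq:claim}.

\emph{Step 4: integration over $\tau$.} Combine \eqref{eq:detbound} and \eqref{eq:layer} with \eqref{eq:claim}, taking $x_j=s^2D_j^2/(8t_j)$, and integrate over the $t_j$. The expectation in the lemma is at most
\[
e^{CH}s^{-4k}(1+\ell v_1)^{-1/2}\,\frac W{\tau_*}\,\Big(\frac{\bar\tau}{\tau_*}\Big)^{k-1}(2+\tau)^{k-\kappa/160}.
\]
It remains to show that the product of the last two factors has integral at most $C^k\tau_*$. On $\tau\le1$ substitute $\tau=t\tau_*$, so that $\kappa=kt^{2/3}$. This part is at most
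\[
3^k\tau_*\int_0^\infty\big\{(1\vee t)2^{-t^{2/3}/160}\big\}^{k-1}\,2^{-t^{2/3}/160}\,dt\le C^k\tau_*.
\]
On $\tau>1$ we have $\kappa=n\ge640k$. This part is at most
\[
\tau_*\ell^{3k/2}\int_1^\infty(2+\tau)^{-n/320}\,d\tau\le3\tau_*\big(\ell^{3/2}3^{-\ell/320}\big)^k\le C^k\tau_*.\qedhere
\]
\end{proof}

Now return to $v_1=\lambda_1^2$. Put
\[
W_1=(1+\ell\lambda_1^2)^{-1/2}W,\qquad \mu(dv)=W_1^{-1}\Delta(v)^{-1/2}\,\Pi(dv).
\]
Let $\cG$ be the set of $v$ for which there are indices $i_2,\ldots,i_k$ such that
\[
0\le i_j-c_j<\lceil D_j^{-2}\rceil,\qquad D_j^2\le v_{i_j}\le4D_j^2,\qquad v_i<1/\ell\ \text{ for all other }i\ge2.
\]

\begin{lemma}\label{lem:lower}
If $k\le n/640$, then $\mu(\cG)\ge e^{-Ck}$. For each $v\in\cG$ there are $\tilde\theta\in\R^n$ and $v'\in[0,\infty)^n$ with
\[
\|\tilde\theta-\theta^*\|^2\le k,\qquad \|\tilde\theta\|_v^2=\|\tilde\theta\|_{v'}^2\le k+(\theta_1^*)^2/\lambda_1^2,\qquad J(v')\le2H.
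\]
\end{lemma}

\begin{proof}
Restrict $\tau$ to $[\tau_*,2\tau_*]$, which has prior probability at least $c\tau_*$, and use the upper bound in Lemma~\ref{lem:det}(i). Since $D_j^2\ge1/\ell$, different choices of $(i_j)$ give disjoint events. There are at least $(1+D_j^{-2})/2$ choices of $i_j$. As $D_j/\tau\ge1$,
\[
E_\tau\big[(1+\ell v_i)^{-1/2}\Ind\{D_j^2\le v_i\le4D_j^2\}\big]\ge c\,\ell^{-1/2}\tau_*D_j^{-2}.
\]
For each of the other coordinates, \eqref{eq:cauchy} gives
\[
E_\tau\big[(1+\ell v_i)^{-1/2}\Ind\{\ell v_i<1\}\big]\ge1-E_\tau\min(1,\ell v_i)\ge1-4/\ell.
\]
Multiplying these bounds and using $(1-4/\ell)^n\ge e^{-8k}$ gives $\mu(\cG)\ge e^{-Ck}$.

For the second claim, let $\tilde\theta$ start at $\theta_1^*$, jump by $d_j$ at $i_j$, and be constant elsewhere. Let $v'$ agree with $v$ at $1,i_2,\ldots,i_k$ and vanish elsewhere. Since $\lceil D_j^{-2}\rceil\le m_j$, the $i_j$ define a shift of $\cP$, and this shift is $v'$-flat. Finally, $d_j^2(i_j-c_j)\le1$ and $d_j^2/v_{i_j}\le1$ for each $j$.
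\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\cP,\theta^*)$ be any pair for which the expression in braces in \eqref{eq:R} has a value $R\le c_*n$. The theorem is the case of a minimizing pair. Put
\[
\rho=R+x,\quad \xi=y-\theta^*,\quad \cE=Q_v(\theta^*),\quad \omega=\sigma^{-2},\quad w=\sigma^2v,\quad \Lambda=J(w)+\rho.
\]
Then $1\le k\le H\le\rho\le2c_*n$ and $n\ge\ell\ge1/c_*$. The constants in Steps 1--4 do not depend on $c_*$, which we take as small as needed.

Let $\mathbb P$ be the joint law under which $y$ follows the true model and $(v,\sigma,\theta)$ is drawn from the posterior. Write $\mathbb E$ for its expectation. We say that an event is \emph{likely} if its $\mathbb P$-probability is at least $1-Ce^{-x}$. We shall intersect a fixed number of likely events.

\emph{Step 1: the data.} By Lemma~\ref{lem:noise} and $\|\theta_0-\theta^*\|^2\le R$, it is likely that
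\begin{equation}\label{eq:xi}
2|\langle\xi,f-\theta^*\rangle|\le\tfrac14\big(\|f-\theta^*\|^2+\|f\|_{v'}^2\big)+C\{J(v')+\rho\}\quad\text{for all }f,v'.
\end{equation}
By normal and gamma tail bounds and \eqref{eq:post}, it is also likely that
\begin{equation}\label{eq:chi}
\|\xi\|^2\le\|z\|^2+3\rho,\qquad\big|\|\xi\|^2-n\big|\le C\sqrt{n\rho},\qquad|\omega T_v-n|\le C\sqrt{n\rho}.
\end{equation}
For $v\in\cG$, bound $Q_v(y)$ by $\|y-\tilde\theta\|^2+\|\tilde\theta\|_v^2$, and apply \eqref{eq:xi} to the pair $(\tilde\theta,v')$ of Lemma~\ref{lem:lower}. This gives
\[
\sup_{v\in\cG}T_v\le\bar T:=2b+\|\xi\|^2+C\rho.
\]
Since $b\le\sqrt n$ and $c_*$ is small, $\|\xi\|^2$, $\bar T$ and $\omega T_v$ all lie in $[0.99n,1.01n]$.

\emph{Step 2: the posterior fits the data.} The half-Cauchy density is at most $1$. So Lemma~\ref{lem:upper} with $s^2=1/q$ gives $\mu(\cE\le kq)\le e^{CH}q^{2k}$ for all $q\ge1$. Summing over dyadic $q$, we get $\int(1+\cE/k)^{-3k}d\mu\le e^{CH}$. By \eqref{eq:post} and Lemma~\ref{lem:lower}, for every $y$ and every $T\ge\sup_{\cG}T_v$,
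\begin{equation}\label{eq:moment}
\int(T_v/T)^{N/2}(1+\cE/k)^{-3k}\,\Pi(dv\mid y)\le e^{CH}.
\end{equation}
Put $r=T_v/\bar T$. By Markov's inequality it is likely that
\begin{equation}\label{eq:r}
(N/2)\log r\le3k\log(1+\cE/k)+C\rho.
\end{equation}
Since $Q_v^{1/2}$ is a norm bounded by the Euclidean norm,
\begin{equation}\label{eq:Ecrude}
\cE\le2T_v+2\|\xi\|^2.
\end{equation}
If $r\ge1$, this gives $1+\cE/k\le6r\ell$, and \eqref{eq:r} becomes $(N/2-3k)\log r\le3n\log(6\ell)/\ell+C\rho$. For small $c_*$ this forces $r\le3/2$. Hence $T_v\le2n$ and $\sigma^2\le3$. Now $T_v-\bar T\le T_v\log_+r\le2n\log_+r$, so a second use of \eqref{eq:r} gives
\begin{equation}\label{eq:fit}
Q_v(y)-\|\xi\|^2\le12k\log(1+\cE/k)+C\rho\le\cE/4+C\rho.
\end{equation}

\emph{Step 3: the loss is bounded by $\Lambda$.} Let $A=\|\hat\theta-\theta^*\|^2+\|\hat\theta\|_v^2$. Then $A\ge\cE$ and
\[
Q_v(y)-\|\xi\|^2=A-2\langle\xi,\hat\theta-\theta^*\rangle.
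\]
Taking $v'=w$ in \eqref{eq:xi} gives
\[
2|\langle\xi,\hat\theta-\theta^*\rangle|\le\tfrac14\|\hat\theta-\theta^*\|^2+\tfrac\omega4\|\hat\theta\|_v^2+C\Lambda.
\]

Suppose that $\omega\le2$. The last two displays and \eqref{eq:fit} give $A/2-C\Lambda\le A/4+C\rho$. So $A\le C\Lambda$ and $|Q_v(y)-\|\xi\|^2|\le C\Lambda$. As $\Lambda\le2n$, \eqref{eq:chi} then gives $|T_v-n|\le C\sqrt{n\Lambda}$ and $n(\omega-1)^2\le C\Lambda$.

Suppose instead that $\omega>2$. Then $Q_v(y)\le T_v\le0.51n$ and $\omega\|\hat\theta\|_v^2\le\omega T_v\le1.01n$. The same two displays give
\[
-0.48n\ge Q_v(y)-\|\xi\|^2\ge-0.26n-C\Lambda.
\]
Thus $n\le C\Lambda$, and $A\le2Q_v(y)+2\|\xi\|^2\le C\Lambda$.

Given $(y,v,\sigma)$, the vector $\theta-\hat\theta$ is $N(0,\sigma^2S_v)$ with $S_v\preceq\mathrm{Id}$. By Lemma~1 of \citet{laurent}, $\|\theta-\hat\theta\|^2\le\sigma^2(2\tr S_v+3x)$ with probability at least $1-e^{-x}$. By Lemma~\ref{lem:det}(ii) and $\sigma^2\le3$, this is at most $C\Lambda$. So, for some constant $C_1$, it is likely that
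\begin{equation}\label{eq:loss}
A\le C_1\Lambda,\qquad\|\theta-\theta^*\|^2\le C_1\Lambda,\qquad\beta(\omega):=\sqrt n\min(|\omega-1|,\tfrac12)\le C_1\sqrt\Lambda.
\end{equation}

\emph{Step 4: $\Lambda$ is bounded by $\rho$.} For $\delta\in(0,1]$ define
\[
\Phi=\exp\Big\{\gamma_0\delta^{1/3}J(w)-\frac\delta2\|\theta-\theta^*\|^2-(2a+6)\beta(\omega)\Big\}.
\]
We first bound its prior mean. Given $(v,\sigma)$, the prior mean of $\exp(-\delta\|\theta-\theta^*\|^2/2)$ is
\[
\Delta(\delta w)^{-1/2}\exp\{-\delta Q_{\delta w}(\theta^*)/2\}.
\]
Given $\sigma$, the vector $\delta w$ has first coordinate $\delta\sigma^2\lambda_1^2$ and global scale $\sqrt\delta\sigma\tau$. The density of this scale is at most $(\omega/\delta)^{1/2}$. Lemma~\ref{lem:upper}, applied to $\delta w$ with $s^2=\delta$, therefore gives
\[
\int\Phi\,d\Pi\le e^{CH}\delta^{-2k-1}W_1\int_0^\infty(1+\omega)e^{-(2a+6)\beta(\omega)}\phi(\omega)\,d\omega,
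\]
where $\phi(\omega)=b^a\omega^{a-1}e^{-b\omega}/\Gamma(a)$ is the prior density of $\omega$.

On $|\omega-1|\le1/2$ we have $\phi(\omega)\le C\phi(1)e^{\beta(\omega)}$, because $b\le\sqrt n$. This range contributes at most $Cn^{-1/2}\phi(1)$ to the last integral. The rest contributes at most $(1+a/b)e^{-(a+3)\sqrt n}$. This is also at most $Cn^{-1/2}\phi(1)$, since Assumption~\ref{ass:var} gives $1/b\le e^{\sqrt n}$ and $\phi(1)\ge ce^{-(a+1)\sqrt n}$. Hence
\begin{equation}\label{eq:Phi}
\int\Phi\,d\Pi\le e^{CH}\delta^{-3k}\,n^{-1/2}\phi(1)W_1.
\end{equation}

Let $p_\Pi$ be the marginal density of $y$ under the prior, and let $p_0$ be its true density. Integrating out $\theta$ and $\omega$ gives
\[
\frac{p_\Pi(y)}{p_0(y)}=e^{\|z\|^2/2}\,\frac{b^a}{\Gamma(a)}\,W_1\int\Gamma(N/2)(T_v/2)^{-N/2}\,\mu(dv).
\]
Stirling's formula and $\log t\le t-1$ give $\Gamma(N/2)(T/2)^{-N/2}\ge cn^{-1/2}e^{-T/2}$ for all $T>0$. Restrict the integral to $\cG$. On the events of Step 1 we obtain
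\begin{equation}\label{eq:evidence}
p_\Pi(y)/p_0(y)\ge e^{-C\rho}\,n^{-1/2}\phi(1)W_1.
\end{equation}

By Fubini's theorem, $\mathbb E\{\Phi\,p_\Pi(y)/p_0(y)\}=\int\Phi\,d\Pi$. Markov's inequality, \eqref{eq:Phi} and \eqref{eq:evidence} show that $\log\Phi\le C\rho+3k\log(1/\delta)$ is likely. Together with \eqref{eq:loss}, this gives
\[
\gamma_0\delta^{1/3}(\Lambda-\rho)\le\tfrac12C_1\delta\Lambda+C\sqrt\Lambda+C\rho+3k\log(1/\delta).
\]
Fix a constant $\delta$ with $C_1\delta\le\gamma_0\delta^{1/3}$. Since $\rho\ge1$, it follows that $\Lambda\le C\rho$.

For small $c_*$ this rules out the case $\omega>2$ of Step 3, which required $n\le C\Lambda$. We have shown that
\begin{equation}\label{eq:all}
\|\theta-\theta^*\|^2+\|\hat\theta-\theta^*\|^2+\|\hat\theta\|_w^2+J(w)+n(\omega-1)^2\le C\rho
\end{equation}
is likely. As $\|\theta_0-\theta^*\|^2\le R$, this proves \eqref{eq:tail}.

\emph{Step 5: the risk.} We need a crude moment bound that holds for all $y$. By Lemma~\ref{lem:lower}, \eqref{eq:moment} always holds with $T=2b+2\|\xi\|^2+3n$. Put $r=T_v/T$. When $r\ge1$, \eqref{eq:Ecrude} gives $1+\cE/k\le5rT$. Let $q=N/2-3k$, which is at least $\max(n/4,6k)$ for small $c_*$. Then
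\[
\int r^q\Ind\{r\ge1\}\,\Pi(dv\mid y)\le e^{CH}(5T)^{3k}.
\]
By Jensen's inequality the posterior mean of $r^2$ is at most $CT$. Hence $\mathbb ET_v^2\le CE_0T^3\le Cn^3$. We also have $\|y-\hat\theta\|^2\le T_v$, and \eqref{eq:post} gives $\mathbb E(\|\theta-\hat\theta\|^4\mid y,v)\le CT_v^2$. Therefore
\begin{equation}\label{eq:crude}
\mathbb E\|\theta-\theta_0\|^4+\mathbb E\|\hat\theta-\theta_0\|^4\le Cn^3.
\end{equation}
Now fix $c_*$. Integrate the tail bound over $0\le x\le c_*n$. On the remaining event, use \eqref{eq:crude} and the Cauchy--Schwarz inequality. This gives
\[
\mathbb E\|\theta-\theta_0\|^2\le C(R+1)+Cn^{3/2}e^{-c_*n/2}\le CR.
\]
The first inequality in \eqref{eq:risk} is Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $H=H(\cP)$. The upper bounds follow from \eqref{eq:risk}, because $R(\theta_0)\le2H$. It suffices to prove the lower bound for $\bar\theta$. The constant signals with values $0$ and $n^{-1/2}$ belong to the class and are at distance $1$. By the two-point bound, the supremum is at least a positive constant. We may therefore assume that $H$ exceeds a large constant.

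We construct a signal with energy of order $H$ whose scan statistics are as small as those of noise. Let $u=n/H$. By \eqref{eq:hu} and \eqref{eq:H},
\[
2H\ge\sum_{B\in\cP}h_u(|B|)\ge H-k\log(H/k)\ge H/2.
\]
Say that a block $B$ has level $q$ if $2^q\le|B|<2^{q+1}$. On such a block put $\zeta_i=\pm\{2^qh_u(2^q)\}^{1/2}/|B|$. Choose the signs to alternate from left to right among the blocks of each level. Then $\zeta\in\Theta(\cP)$ and $H/4\le\|\zeta\|^2\le4H$.

Because the signs alternate, the blocks of level $q$ contribute at most $\min(2^q,m)\{2^{-q}h_u(2^q)\}^{1/2}$ in absolute value to the sum of $\zeta$ over an interval of length at most $m$. Also $h_u(2^q)\le h_u(m)\{1+\log_+(m2^{-q})\}$. Summing over $q$ gives $M_\zeta(I)\le Ch_u(|I|)$ for every interval $I$. For a partition $\cQ$ with $r$ blocks we have $h_u\le h_{n/r}+\log_+(r/H)$. So, by \eqref{eq:hu},
\begin{equation}\label{eq:zeta}
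\sum_{I\in\cQ}M_\zeta(I)\le C\{H(\cQ)+H(\cQ)^2/H\}.
\end{equation}

Take $\theta_0=\varepsilon\zeta$ with $0<\varepsilon\le1/4$, so that $\theta_{0,1}^2\le H$. Apply \eqref{eq:all} with the one-block partition and $\theta^*=0$. For this pair, $R=1+\varepsilon^2\|\zeta\|^2\le H$. Use Lemma~\ref{lem:det}(iii) and \eqref{eq:zeta} on a partition that attains $J(w)$. For $0\le x\le c_*n$, with $\mathbb P$-probability at least $1-Ce^{-x}$,
\[
|\langle\zeta,\hat\theta\rangle|\le C\big(\|\hat\theta\|^2+\|\hat\theta\|_w^2\big)^{1/2}\{J(w)+J(w)^2/H\}^{1/2}\le CR(1+x)^2.
\]
Integrating as in Step 5, with \eqref{eq:crude}, gives $\mathbb E|\langle\zeta,\hat\theta\rangle|\le CR$. Since $E_0\bar\theta=\mathbb E\hat\theta$,
\[
\langle\zeta,\theta_0-E_0\bar\theta\rangle\ge(\varepsilon-C\varepsilon^2)\|\zeta\|^2-C\ge\varepsilon\|\zeta\|^2/4,
\]
provided that $\varepsilon$ is a small enough constant and $H$ is large enough. Hence
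\[
E_0\|\bar\theta-\theta_0\|^2\ge\|E_0\bar\theta-\theta_0\|^2\ge\varepsilon^2H/64.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bounds it suffices to show that $R(\theta_0)\le C\psi$.

(i) A partition with $k'\le k$ blocks of length at least $m$ has $H\le k'\log\{en/(k'm)\}\le\psi$. This gives the upper bound.

For the lower bound, divide the indices into $n'=\lfloor n/m\rfloor$ cells, all but the last of length $m$. Consider signals that are constant on the cells, vanish on the first and last cell, and are nonzero on at most $s=\lfloor(k-1)/2\rfloor$ cells. They belong to the class. Estimating them is the same as estimating an $s$-sparse normal mean in dimension $n'-2$. The minimax risk of that problem is at least $cs\log\{e(n'-2)/s\}$ \citep{birge}, which is at least $c\psi$ when $k\ge3$.

(ii) We use the adaptive bisection of \citet{birman}. Starting from $\{1,\ldots,n\}$, split an interval $I$ into two nearly equal halves whenever $|I|(\max_I\theta_0-\min_I\theta_0)^2>1$. Let $\cP$ be the final partition. Intervals of depth $q$ have length at least $n2^{-q-1}$, and those that are split have length at most $2n2^{-q}$. The number of intervals split at depth $q$ is therefore at most
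\[
\min\{2^q,(2nV^22^{-q})^{p/2}\}\le C\psi\min\{2^q/\psi,(\psi/2^q)^{p/2}\}.
\]
Each of them produces at most two blocks of depth $q+1$. By \eqref{eq:hu} with $u=n/\psi$,
\[
H(\cP)\le\psi+1+C\psi\sum_{q\ge0}\min\{2^q/\psi,(\psi/2^q)^{p/2}\}\{1+\log_+(2^{q+2}/\psi)\}\le C\psi.
\]
Let $\theta^*$ equal $\theta_{0,\min B}$ on each block $B$. Then $\theta_1^*=\theta_{0,1}$ and $\|\theta_0-\theta^*\|^2\le\#\cP\le H(\cP)$. Thus $R(\theta_0)\le C\psi$.

For the lower bound, take $r=\max(1,\lfloor\psi-1\rfloor)$ nearly equal blocks, with values in $\{0,\sqrt{r/n}\}$. These signals satisfy $V_p^p\le(r-1)(r/n)^{p/2}\le V^p$. Changing the value on one block moves the signal by a distance of order one. Assouad's lemma gives a maximal risk of at least $cr\ge c\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Lemma~1 of \citet{padilla} states that, for a connected graph, the number of jumps and the total variation along a depth-first order are at most twice their values over the graph. The reordered signal thus has at most $k$ blocks and satisfies $V_1(\theta_0)\le2V$. The two bounds on $R(\theta_0)$ in the preceding proof, with $m=1$ and $p=1$, did not use $\lambda_1\ge1$. They give $R(\theta_0)\le C\psi$, and Theorem~\ref{thm:main} applies.
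\end{proof}

\end{document}
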